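\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rob}{\rho^*_{\mathrm{rob}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{The Price of DoS Resilience in Constant-Spacing Platoons With Local Linear Consensus Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that resilience to denial of service (DoS) attacks forces exponential string instability in a standard class of vehicle platoons. The platoon has $N$ followers, constant spacing, a directed topology of bounded range, and static linear relative feedback. Its gains are bounded, and its position gains are bounded below by a positive constant. Suppose that, with exact transmission between attacks, it converges under every attack of duty ratio $\rho$, whatever the offset in the duration constraint. Then, for almost every choice of power-train lags, some motion of the leader is amplified by at least $\exp(c\rho^2N)$ in attack-free operation. When all links share one gain vector, the order of the exponent is determined exactly for small $\rho$, up to an additive $O(\log N)$. It is $N\sqrt\rho$ if each lag is uncertain in an interval, however short. It is $N\rho$ if the lags are identical and the input is zero under attack. The order $N\sqrt\rho$ is attained by a nearest-neighbor design that also admits time-varying lags and a Zeno-free dynamic event-triggered mechanism.
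\end{abstract}

\section{Introduction}
A platoon that relies on vehicle-to-vehicle (V2V) communication has two requirements to meet. It should recover its formation when the channel is jammed part of the time, and it should not magnify the motion of its leader along the string. These requirements have mostly been studied separately.

Work on the first commonly uses the DoS model of De Persis and Tesi \cite{dpt}, which limits only the duration and the frequency of attacks. In \cite{ge}, a resilient platooning law is constructed for heterogeneous and uncertain vehicles. In \cite{gong}, string stability is obtained under attacks of bounded length, using a reference velocity and a design in the spatial domain. Han \emph{et al.} \cite{han} combine a consensus controller with the dynamic event-triggered mechanism (DETM) of \cite{girard} and allow an uncertain power-train lag. They observe numerically that the convergence rate, which governs their DoS bound, changes with the uncertainty and the topology, and they compare it for several platoon sizes. These results are sufficient conditions. They leave open how much jamming a long platoon can tolerate, and what it must give up in return.

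For the second requirement, several limitations are known. Predecessor following with constant spacing amplifies disturbances exponentially \cite{seiler}. In \cite{mb}, lower bounds are derived for heterogeneous strings of limited range, under an imposed specification on the transient response. Asymmetric bidirectional control has a stability margin independent of the size \cite{hao}, but also exponential amplification \cite{tangerman}. The closest result to ours is that of Herman \emph{et al.} \cite{herman1,herman2}: a uniform lower bound on the Laplacian spectrum implies exponential amplification. Their proof uses a product formula for identical vehicles with a tridiagonal Laplacian. For different asymmetries in position and velocity, upper bounds are given in \cite{herman3}. Loss of stability in growing consensus networks with fixed gains is studied in \cite{tegling}. None of these limitations involves DoS.

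This paper connects the two requirements, starting from the model of \cite{han}. Throughout, the feedback is static, linear and relative, with bounded gains and position gains bounded below by a positive constant. The contributions are as follows.
\begin{itemize}
\item The tolerable duty ratio is related to the smallest eigenvalue $\lambda_1$ of the information flow matrix, when the links share one gain vector. It is $O(\sqrt{\lambda_1})$ for identical vehicles with zero input under attack, and $O(\lambda_1)$ once each vehicle has its own uncertain lag. Both orders are attained on symmetrizable topologies with suitable gains. In the first case the leading constant is found.
\item A stability margin independent of $N$ is shown to force exponential amplification on every directed topology of bounded range. The lags may differ between vehicles, and the gains may differ between links.
\item Consequently, tolerating a fixed duty ratio $\rho>0$ on such topologies forces exponential string instability, for almost all lags. For a shared gain vector and small $\rho$, the least amplification is $\exp(\Theta(N\sqrt\rho))$ with uncertain lags, and $\exp(\Theta(N\rho))$ with identical lags and zero input, up to factors polynomial in $N$.
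\end{itemize}

Section II sets out the model. Section III proves the results, which are combined in Theorem 5. Section IV applies them to standard topologies, and Section V concludes.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the largest absolute row sum of a matrix, and $\one$ is the vector of ones. The letters $c$ and $C$ denote positive constants that may change from line to line. These, and the constants in $O(\cdot)$, depend only on the fixed design data: the lag interval, the gain bounds (or $K$ and $d$), the range $r$ where one is assumed, and the trigger parameters $\alpha,\eta,\varphi$. They never depend on $N$, on the graph, or on $\rho$.

\section{PROBLEM FORMULATION}
\subsection{Longitudinal Vehicle Platoon Model}
In the desired motion, the leader $0$ travels at constant speed and the followers $1,\dots,N$ keep fixed gaps. Let $e_i=[p_i,v_i,a_i]^T$ be the deviation of the position, velocity and acceleration of vehicle $i$ from this motion. The followers obey
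\begin{equation}
\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i=-a_i+u_i. \label{model}
\end{equation}
The lag vector $\tau$ lies in $\mathcal T=[\tau_-,\tau_+]^N$, where $0<\tau_-<\tau_+$, and $T=\diag(\tau_i)$. Lags are constant except in Theorem 3. The model of \cite{han} has one uncertain lag common to all vehicles, so it includes the case $\tau=\tau_0\one$. We take $e_0=0$ except when the response to the leader is considered.

\subsection{V2V Communication}
Follower $i$ receives data from a set $\mathcal N_i\subset\{0,\dots,N\}\setminus\{i\}$.

\emph{Assumption 1:} Every follower can be reached from the leader along directed links.

Let $\ell_i$ be the least number of links from the leader to vehicle $i$, and let $\ell=\max_i\ell_i$. The topology has \emph{range} $r$ if $|i-j|\le r$ for all $j\in\mathcal N_i$, including $j=0$. In that case $N/r\le\ell\le N$.

\subsection{Model of DoS Attacks}
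An attack is a locally finite union $\mathcal A$ of intervals $[t_k,t_k+b_k)$, called blackouts, separated by gaps of positive length. All links are down during a blackout. Following \cite{dpt}, the attack has \emph{duty ratio} $\rho$ if there is an \emph{offset} $D\ge0$ such that
\begin{equation}
|\mathcal A\cap[t,t')|\le D+\rho(t'-t),\qquad 0\le t\le t'. \label{dos}
\end{equation}
Any delay in restoring communication is counted in $\mathcal A$. In the notation of \cite{han}, $\mathcal A$ is the affected set and $\rho=1/D_2+h/T_2$.

\subsection{Distributed Platooning Control Law}
Outside blackouts,
\begin{equation}
u_i=-\sum_{j\in\mathcal N_i}K_{ij}(\hat e_i-\hat e_j),\qquad K_{ij}=[k^p_{ij},k^v_{ij},k^a_{ij}]. \label{law}
\end{equation}
Here $\hat e_i=e_i+\varepsilon_i$ is the shared estimate of $e_i$, and $\varepsilon_0=0$. \emph{Exact transmission} means $\varepsilon\equiv0$. During the $k$th blackout, $u(t)=\iota u(t_k^-)$. The choice $\iota=0$ is the zero input used in \cite{han}, and $\iota=1$ holds the last input. We read $u(0^-)$ as the value of \eqref{law} at the initial state.

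\emph{Assumption 2:} There are constants $\underline k,\bar k>0$ such that $k^p_{ij}\ge\underline k$ on every link and $\sum_{j\in\mathcal N_i}(k^p_{ij}+|k^v_{ij}|+|k^a_{ij}|)\le\bar k$ for every $i$.

Assumptions 1 and 2 hold in all theorems and lemmas below. The law has a \emph{common gain} if
\[
K_{ij}=w_{ij}K,\qquad K=[k_p,k_v,k_a],\qquad k_p>0,\qquad w_{ij}\ge1,\qquad \sum_{j\in\mathcal N_i}w_{ij}\le d,
\]
with $K$ and $d$ fixed. The controller of \cite{han} has this form with unit weights.

The information flow matrix $H\in\mathbb R^{N\times N}$ has entries $H_{ii}=\sum_{j\in\mathcal N_i}w_{ij}$, $H_{ij}=-w_{ij}$ for followers $j\in\mathcal N_i$, and zeros elsewhere. By Assumption 1 and the Perron--Frobenius theorem, $H$ has a real eigenvalue $\lambda_1>0$ such that $\re\lambda\ge\lambda_1$ for all eigenvalues $\lambda$. Also $|\lambda|\le2d$. We call $H$ \emph{symmetrizable} if $SHS^{-1}$ is symmetric for some positive diagonal $S$.

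\subsection{Dynamic Event-Triggered Mechanism}
For a common gain we use the DETM of \cite{girard,han}. When vehicle $i$ transmits, $\varepsilon_i$ is reset to zero. Between transmissions, $\hat e_i$ follows \eqref{model} with zero input and a nominal lag. Put $q_i=\sum_{j\in\mathcal N_i}w_{ij}(\hat e_i-\hat e_j)$ and fix $\alpha,\eta,\varphi>0$. Outside blackouts, vehicle $i$ transmits as soon as
\begin{equation}
\|\varepsilon_i\|^2\ge\sigma^2\|q_i\|^2+\varphi\theta_i,\quad\text{where}\quad
\dot\theta_i=-\alpha\theta_i-\eta\big(\|\varepsilon_i\|^2-\sigma^2\|q_i\|^2\big) \label{detm}
\end{equation}
and $\theta_i(0)>0$. During blackouts $\theta_i$ is frozen. All vehicles transmit at time $0$ and at the end of each blackout.

\subsection{Tracking Error Dynamics and Performance Indices}
Stack the errors as $e=(p,v,a)\in\mathbb R^{3N}$. With exact transmission, \eqref{law} reads $u=-\mathcal Ke$ with $\mathcal K=[H_p\ H_v\ H_a]$. The three blocks are built like $H$ from $k^p_{ij}$, $k^v_{ij}$ and $k^a_{ij}$. Outside blackouts,
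\begin{equation}
\dot e=Ae=\big(v,\ a,\ -T^{-1}(a+\mathcal Ke)\big). \label{closed}
\end{equation}
When $A=A(\tau)$ is Hurwitz, its stability margin is $\delta(\tau)=-\max\re\operatorname{spec}A$. Note that $\delta\le\|A\|_\infty\le C$.

The \emph{DoS tolerance} $\rho^*(\tau)$ is the supremum of the $\rho\in[0,1]$ such that, with exact transmission, every solution tends to zero under every attack of duty ratio $\rho$. It is set to zero if $A$ is not Hurwitz. The \emph{robust tolerance} is
\[
\rob=\inf_{\tau\in\mathcal T}\rho^*(\tau).
\]
As in the stability conditions of \cite{dpt,han}, the offset $D$ is unrestricted. Upper bounds on $\rho^*$ also limit any event-triggered guarantee that covers all errors below the triggering threshold, because $\varepsilon\equiv0$ is one of those errors.

Let $G_i(s)$ be the transfer function from $p_0$ to $p_i$, with exact transmission and no attack. Writing $k_{ij}(s)=k^p_{ij}+k^v_{ij}s+k^a_{ij}s^2$, we have
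\begin{equation}
\Big(s^2(\tau_is+1)+\sum_{j\in\mathcal N_i}k_{ij}(s)\Big)G_i=\sum_{j\in\mathcal N_i}k_{ij}(s)G_j,\qquad G_0=1. \label{tf}
\end{equation}
For $i\ge1$, $G_i$ is strictly proper and $G_i(0)=1$. It has at most $3N$ poles, all of them eigenvalues of $A$. For Hurwitz $A$, the \emph{amplification} is
\[
M(\tau)=\max_{1\le i\le N}\ \sup_{\omega\in\mathbb R}|G_i(\ii\omega)|\ge1 .
\]

\section{MAIN RESULTS}
We first bound the DoS tolerance, without and then with parameter uncertainty. We next bound the amplification, and finally combine the two.

\subsection{DoS Tolerance in the Absence of Parameter Uncertainty}
The slowest mode of the platoon is a lightly damped oscillator. An attacker can excite it by parametric resonance, switching off the restoring force twice per period.

\emph{Theorem 1:} Consider a common gain, $\iota=0$ and $\tau=\tau_0\one$. Put $\kappa=k_v/k_p-\tau_0$.
\begin{itemize}
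\item[(a)] On every topology, $\rho^*\le C\sqrt{\lambda_1}$.
\item[(b)] If $H$ is symmetrizable, $k_v>\tau_+k_p$ and $k_a\ge0$, then $\rho^*\ge c\sqrt{\lambda_1}$. Moreover, uniformly over such topologies,
\[
\rho^*=(\kappa+o(1))\sqrt{k_p\lambda_1}\qquad\text{as }\lambda_1\to0 .
\]
\end{itemize}

\emph{Proof:} A real eigenvector of $H$ with eigenvalue $\lambda$ defines an invariant mode. This mode is a single vehicle with $u=-\lambda K[p,v,a]^T$ outside blackouts and $u=0$ during them. Set
\[
\omega=\sqrt{k_p\lambda},\qquad \xi=\omega(p+\tau_0v),\qquad \zeta=v+\tau_0a .
\]
Then $\dot\xi=\omega\zeta$, $\dot\zeta=u$ and $\tau_0\dot a=-a+u$. Outside blackouts,
\[
u=-\omega\xi-\kappa\omega^2\zeta-(k_a/k_p-\kappa\tau_0)\omega^2a .
\]
For small $\omega$, define $Q=\xi^2+\kappa\omega\xi\zeta+\zeta^2$ and $V_\pm=Q\pm\omega a^2$. Outside blackouts,
\[
\dot Q=-\kappa\omega^2Q+O(\omega^2|a|\sqrt Q),\qquad
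\frac{d}{dt}(\omega a^2)=-\frac{2\omega a^2}{\tau_0}+O(\omega^2|a|\sqrt Q+\omega^3a^2).
\]
By Young's inequality, the error terms total at most $\omega a^2/\tau_0+C\omega^3Q$. Hence, for small $\omega$,
\begin{equation}
\dot V_+\le-(\kappa\omega^2-C\omega^3)V_+,\qquad \dot V_-\ge-(\kappa\omega^2+C\omega^3)V_- . \label{vpm}
\end{equation}

(a) Take $\lambda=\lambda_1$ small and fix $B>\pi\max(\kappa,0)$. Start from a state with $\xi=\zeta$ and $V_->0$, and jam for a time $B$. Then $\zeta$ is unchanged, $\xi$ is multiplied by $1+\omega B$, and $|a|$ does not increase. So $V_-$ is multiplied by at least $1+\omega B-O(\omega^2)$.

Now stop jamming. By \eqref{vpm}, $V_-$ stays positive, so $|a|\le\sqrt{Q/\omega}$. The angle $\psi=\arg(\zeta+\ii\xi)$ therefore satisfies $\dot\psi=\omega+O(\omega^{3/2})$. It starts at $\pi/4+O(\omega)$ modulo $\pi$. After a time $(\pi+o(1))/\omega$, we again have $\xi=\zeta$. By \eqref{vpm}, the whole cycle multiplies $V_-$ by at least
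\[
\exp\big((B-\pi\kappa-o(1))\omega\big)>1 .
\]
Repeating the cycle gives an unbounded solution. The resulting attack satisfies \eqref{dos} with $D=B$, and it shows that
\begin{equation}
\rho^*\le(B/\pi+o(1))\sqrt{k_p\lambda_1}. \label{res}
\end{equation}
This proves (a) for small $\lambda_1$. For the other values it follows from $\rho^*\le1$.

(b) The platoon splits into modes with $\lambda\in[\lambda_1,2d]$. During a blackout, $\dot Q=2\omega\xi\zeta+\kappa\omega^2\zeta^2$ and $|a|$ does not increase, so $\dot V_+\le(\omega+C\omega^2)V_+$. By \eqref{dos} and \eqref{vpm}, a mode with small $\omega$ converges if
\[
\rho(\omega+C\omega^2)<(1-\rho)(\kappa\omega^2-C\omega^3).
\]
This holds for $\rho\le\kappa\omega-C'\omega^2$, with a suitable constant $C'$. Choose a small constant $\lambda_0$ such that, for $\lambda\le\lambda_0$, this bound is valid, increasing in $\omega$, and at least $\kappa\omega/2$.

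The characteristic polynomial of a mode is
\begin{equation}
\tau_0s^3+(1+\lambda k_a)s^2+\lambda k_vs+\lambda k_p. \label{cubic}
\end{equation}
It is Hurwitz because $(1+\lambda k_a)k_v>\tau_0k_p$. The modes with $\lambda\in[\lambda_0,2d]$ thus form a compact Hurwitz family. They have quadratic Lyapunov functions with $\dot V\le-cV$ outside blackouts and $\dot V\le CV$ during them, so they tolerate a constant duty ratio $\rho_1>0$. Therefore
\[
\rho^*\ge\min\{\rho_1,\ \kappa\bar\omega-C'\bar\omega^2\},\qquad \bar\omega=\sqrt{k_p\min(\lambda_1,\lambda_0)} .
\]
Together with \eqref{res} for $B\downarrow\pi\kappa$, this proves (b). \done

\subsection{DoS Tolerance Under Parameter Uncertainty}
Unequal lags couple the modes. The attacker can then amplify a fast mode with a burst of blackouts, move the error into the slowest mode, and leave it there while its budget recovers.

\emph{Theorem 2:} Let $\iota\in\{0,1\}$. There is a constant $B$, depending only on $\tau_\pm,\underline k,\bar k$, with the following property. For almost every $\tau\in\mathcal T$ such that $A(\tau)$ is Hurwitz, some periodic attack produces an unbounded solution under exact transmission. Its blackouts last at most $B$, and their average frequency is at most $4\delta(\tau)$. In particular,
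\begin{equation}
\rho^*(\tau)\le4B\,\delta(\tau). \label{margin}
\end{equation}
For a common gain, $\rob\le C\lambda_1$ on every topology.

\emph{Proof:} \emph{Step 1: Reduction.} Order the followers by strongly connected components. Then $H_p,H_v,H_a$ and all transition matrices are block triangular. Put $\Gamma=H_pT^2-H_vT+H_a$. We require that
\begin{itemize}
\item the lags are pairwise distinct;
\item $\Gamma_{ij}\ne0$ for every follower $j\in\mathcal N_i$;
\item $\det\Gamma\ne0$.
\end{itemize}
Each condition excludes the zeros of a nonzero polynomial in $\tau$. Indeed, $k^p_{ij}>0$, and the coefficient of $\prod_j\tau_j^2$ in $\det\Gamma$ is $\det H_p$, which is nonzero by Assumption 1. So the conditions hold almost everywhere.

Choose a component whose diagonal block of $A$ has an eigenvalue $s_*$ with $\re s_*=-\delta$. It is enough to make the corresponding diagonal block of a period map unstable. In Steps 2--4 all matrices refer to this component, and $n$ is its number of vehicles.

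\emph{Step 2: One blackout gives a fixed gain.} A blackout of length $b$ with constant input $\bar u=-\iota\mathcal Ke$ maps $e_j$ to
\begin{equation}
\begin{bmatrix}p_j+bv_j+\tfrac12b^2\bar u_j+(\tau_jb-\tau_j^2)(a_j-\bar u_j)\\ v_j+b\bar u_j+\tau_j(a_j-\bar u_j)\\ \bar u_j\end{bmatrix}
+\ee^{-b/\tau_j}\begin{bmatrix}\tau_j^2\\-\tau_j\\1\end{bmatrix}(a_j-\bar u_j). \label{off}
\end{equation}
Call this linear map $\Phi(b)$. For $b\ge1$, in the norm $\|\cdot\|_\infty$,
\begin{align*}
\iota=0:&\quad \Phi(b)=bZ_0+O(1), && Z_0e=(v+Ta,0,0),\\
\iota=1:&\quad \Phi(b)=\tfrac12b^2Z_1+O(b), && Z_1e=(-\mathcal Ke,0,0).
\end{align*}
We have $\tr Z_0=0$ and $\tr(AZ_0)=\tr Z_1=-\tr H_p\le-n\underline k$. Since $|\tr X|\le3n\|X\|_\infty$, it follows for $0<t\le1$ that
\[
|\tr(\ee^{At}Z_0)|\ge n(\underline kt-Ct^2),\qquad |\tr(\ee^{At}Z_1)|\ge n(\underline k-Ct).
\]
Fix a small constant $t_0>0$ and then a large constant $B$, so that $\Pi=\ee^{At_0}\Phi(B)$ satisfies $|\tr\Pi|\ge9n$. Then $\Pi$ has an eigenvalue $\mu$ with $|\mu|\ge3$.

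\emph{Step 3: Attacks connect all modes.} Let $\mathcal S$ be the set of finite products of matrices $\ee^{At}\Phi(b)$ with $t>0$ and $0\le b\le B$. Its complex linear span $\mathfrak A$ is a closed algebra, so it contains $I$, $A$ and these $\Phi(b)$. We claim that $\mathfrak A$ contains every $3n\times3n$ matrix.

Let $\phi_j$ be the state with $e_j=[\tau_j^2,-\tau_j,1]^T$ and all other entries zero. Let $g_j(e)=a_j+(\mathcal Ke)_j$. The functions $1,b,b^2,\ee^{-b/\tau_1},\dots,\ee^{-b/\tau_n}$ are linearly independent on $[0,B]$, so their matrix coefficients in \eqref{off} belong to $\mathfrak A$. For $\iota=1$, the coefficient of $\ee^{-b/\tau_j}$ is the map $e\mapsto g_j(e)\phi_j$. For $\iota=0$ it is $e\mapsto a_j\phi_j$, and multiplying on the right by $-\tau_jA$ gives $e\mapsto g_j(e)\phi_j$ again.

Let $\mathcal V\ne\{0\}$ be an $\mathfrak A$-invariant subspace of $\mathbb C^{3n}$. If all $g_j$ vanished on $\mathcal V$, then by \eqref{closed} the Hurwitz matrix $A$ would be nilpotent on $\mathcal V$, which is impossible. So $\mathcal V$ contains some $\phi_j$. If $j\in\mathcal N_i$, then $g_i(\phi_j)=\Gamma_{ij}\ne0$, so $\phi_i\in\mathcal V$. By strong connectivity, $\mathcal V$ contains every $\phi_j$. Next,
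\[
A\phi_j+\phi_j/\tau_j=(0,0,-T^{-1}\Gamma_{\cdot j}),
\]
where $\Gamma_{\cdot j}$ is the $j$th column of the invertible matrix $\Gamma$. Thus $\mathcal V$ contains all states $(0,0,a)$. Applying $A$ twice gives $\mathcal V=\mathbb C^{3n}$. Burnside's theorem \cite{rr} states that a complex matrix algebra with identity and no nontrivial invariant subspace is the full matrix algebra. This proves the claim.

\emph{Step 4: The attack.} Let $E$ be the spectral projection of $\Pi$ at $\mu$, and $F$ that of $A$ at $s_*$. The bilinear form $(X,Y)\mapsto\tr(EXFY)$ is not identically zero. By Step 3, it is nonzero at some $X,Y\in\mathcal S$. Consider
\[
\Psi_m=\Pi^mX\ee^{AmL}Y\in\mathcal S,\qquad L\in[1/(2\delta),\,1/\delta].
\]
For $m\ge3n$, the Jordan decompositions of $\Pi$ and $A$ give
\[
\tr\Psi_m=\sum_{\mu'\ne0,\ s'}(\mu'\ee^{s'L})^m\,\pi_{\mu',s'}(m).
\]
The sum runs over the distinct eigenvalues $\mu'$ of $\Pi$ and $s'$ of $A$. The $\pi_{\mu',s'}$ are polynomials, and $\pi_{\mu,s_*}(0)=\tr(EXFY)\ne0$.

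For all but finitely many $L$, the base $\mu\ee^{s_*L}$ differs from every other base. Fix such an $L$. This base has modulus at least $3/\ee>1$, so the generating function of $\tr\Psi_m$ has a pole inside the unit disc. Hence $\tr\Psi_m$ is unbounded, and $\Psi_m$ has spectral radius greater than one for arbitrarily large $m$.

Take such an $m$ larger than the total number of blackouts in $X$ and $Y$, and repeat the schedule of $\Psi_m$ periodically. A period lasts at least $mL\ge m/(2\delta)$ and contains at most $2m$ blackouts. This proves the first assertion and \eqref{margin}.

\emph{Step 5: Common gain.} If $\rob>0$, then $A$ is Hurwitz throughout $\mathcal T$. Since $\delta$ is continuous, \eqref{margin} gives $\rob\le4B\delta(\tau_0\one)$. For small $\lambda=\lambda_1$, the polynomial \eqref{cubic} has a simple root $-1/\tau_0+O(\lambda_1)$. Its three roots sum to $-1/\tau_0+O(\lambda_1)$, so one of the other two has real part at least $-C\lambda_1$. Thus $\delta(\tau_0\one)\le C\lambda_1$. For the other values of $\lambda_1$ this follows from $\delta\le C$. \done

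\emph{Remark 1:} Using irreducibility to join matrix products is a standard idea in the theory of the joint spectral radius \cite{jungers}. The offset $D$ of the attack in Theorem 2 depends on the platoon and on $\tau$, and no bound on it is claimed. The attack in Theorem 1 has an offset independent of $N$. Both attacks have a frequency that tends to zero with $\delta$ or $\lambda_1$, respectively, so a fixed limit on the average attack frequency does not exclude them.

The order $\lambda_1$ is attained, even with time-varying lags and event-triggered transmission.

\emph{Theorem 3:} Let $\iota\in\{0,1\}$, let $SHS^{-1}$ be symmetric with $S$ positive diagonal, and use the common gain
\begin{equation}
K=\frac1{2d}\big[t_*^{-2},\ t_*^{-1},\ 0\big],\qquad t_*=30\tau_+. \label{gain}
\end{equation}
There is a constant $c_0>0$ such that the following holds whenever $\rho\le c_0\lambda_1$ and $\sigma^2\le c_0\lambda_1$. For all measurable lags $\tau_i(t)\in[\tau_-,\tau_+]$ and all attacks satisfying \eqref{dos}, the DETM \eqref{detm} has no Zeno behavior, and
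\begin{equation}
\|e(t)\|\le\frac{C\|S\|\|S^{-1}\|}{\lambda_1}\,\ee^{CD-c\lambda_1t}\Big(\|e(0)\|^2+\sum_i\theta_i(0)\Big)^{1/2}. \label{decay}
\end{equation}
The same bound holds for exact transmission with $\theta\equiv0$. Hence $c_0\lambda_1\le\rob\le C\lambda_1$.

\emph{Proof:} Multiply $e_i,\varepsilon_i,q_i,u_i$ by $S_{ii}$, and $\theta_i$ by $S_{ii}^2$. This preserves \eqref{model} and \eqref{detm} and replaces $H$ by $SHS^{-1}$. So we may assume that $H$ is symmetric, at the cost of the factor $\|S\|\|S^{-1}\|$.

\emph{Step 1: A dissipation inequality.} In this step, measure time in units of $t_*$, so that $T(t)\le I/30$. Put $P=H/(2d)$, which satisfies $0<P\le I$. The ideal input is $-f$, where $f=P(p+v)$. For an arbitrary input $u$, set $\tilde u=u+f$ and $y=a+f$. Then
\[
\dot v=y-f,\qquad \dot f=P(v-f+y),\qquad \dot y=-T^{-1}(y-\tilde u)+P(v-f+y).
\]
Define
\[
V_0=\|f\|^2+v^TPv-f^TPv,\qquad V=V_0+\|y\|^2,\qquad J=f^TPf+\|Pv\|^2 .
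\]
Since $P^2\le P$, the form $V_0$ lies between $\frac12$ and $\frac32$ times $\|f\|^2+v^TPv$. In particular $J\ge\lambda_1V_0/(3d)$. Differentiation gives
\begin{align*}
\dot V_0&=-J+f^TP^2v+y^T\big(Pf+(2I-P)Pv\big)\le-\tfrac12J+\sqrt5\,\|y\|\sqrt J,\\
\tfrac{d}{dt}\|y\|^2&\le-y^TT^{-1}y+\tilde u^TT^{-1}\tilde u+2\sqrt2\,\|y\|\sqrt J+2\|y\|^2 .
\end{align*}
As $(\sqrt5+2\sqrt2)^2<26$, we get $\dot V\le-\frac14J-2\|y\|^2+C\|\tilde u\|^2$. In the original time units,
\begin{equation}
\dot V\le-c\lambda_1V+C\|\tilde u\|^2. \label{iss}
\end{equation}
The identities $Pp=f-Pv$ and $a=y-f$ also give
\begin{equation}
c\lambda_1^2\|e\|^2\le c\|(Hp,Hv,Ha)\|^2\le V\le C\|e\|^2. \label{equiv}
\end{equation}

\emph{Step 2: Triggering and attacks.} Outside blackouts, the trigger enforces $\|\varepsilon_i\|^2\le\sigma^2\|q_i\|^2+\varphi\theta_i$. Hence
\begin{equation}
\theta_i(t)\ge\theta_i(0)\ee^{-(\alpha+\eta\varphi)t}>0. \label{theta}
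\end{equation}
There we also have $\|\tilde u\|\le C\|\varepsilon\|$ and, by \eqref{equiv}, $\|q\|^2\le CV+8d^2\|\varepsilon\|^2$. Take $c_0$ so small that $8d^2\sigma^2\le\frac12$. Then
\[
\sum_i\dot\theta_i\le-\alpha\sum_i\theta_i-\frac\eta2\|\varepsilon\|^2+C\sigma^2V .
\]
Let $W=V+C_1\sum_i\theta_i$, with the constant $C_1$ large enough to absorb the last term of \eqref{iss}. After reducing $c_0$, we obtain $\dot W\le-c\lambda_1W$ outside blackouts. The triggering inequality gives $\|\varepsilon\|^2\le CW$ there, and so $\|u\|^2\le CW$.

During the $k$th blackout it follows that $\|\tilde u(t)\|^2\le C(W(t)+W(t_k))$, for both values of $\iota$. By \eqref{iss} and Gronwall's inequality, $W(t)\le\ee^{C(t-t_k)}W(t_k)$. Since $W$ is continuous, \eqref{dos} yields
\[
W(t)\le W(0)\exp\big(-c\lambda_1t+C(D+\rho t)\big).
\]
For small enough $c_0$, this and \eqref{equiv} give \eqref{decay}. For exact transmission, use $W=V$.

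\emph{Step 3: Exclusion of Zeno behavior.} On any bounded interval on which the solution exists, $W$ is bounded. So $\|\dot\varepsilon_i\|$ is bounded between transmissions, outside blackouts. Before a triggered transmission, $\|\varepsilon_i\|$ must grow from zero to at least $\sqrt{\varphi\theta_i}$. By \eqref{theta}, the time this takes is bounded below on the interval. Transmissions at the ends of blackouts are locally finite. Hence events do not accumulate, and the solution exists for all time. \done

\subsection{String Instability on Arbitrary Directed Topologies}
As in \cite{seiler,mb}, attenuation at high frequency must be compensated elsewhere. The difficulty is that the compensation could be spread over very low frequencies without a large peak. We rule this out by estimating the transfer function slightly to the left of the imaginary axis.

In this subsection $A$ is Hurwitz, $M=M(\tau)$, and $G=G_i$ for a vehicle with $\ell_i=\ell$. Put
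\[
U(s)=\log\frac{|G(s)|}{M},\qquad \Lambda(R)=\max_{|s|\le R}\max\{U(s),0\}.
\]
The function $U$ is subharmonic away from the poles of $G$, and $U\le0$ for $\re s\ge0$. We use its maximum principle, mean value inequality and Poisson inequality \cite{ransford}.

\emph{Lemma 1:} There is a constant $c_1\in(0,1)$ with the following property. If $0<R_0\le1$ and $G$ has no pole in $|s|<2R_0$, then $\Lambda(R_0)\le4N$ and
\begin{equation}
\log M\ge c_1\ell R-\Lambda(R),\qquad 0<R\le R_0. \label{mean}
\end{equation}

\emph{Proof:} Let $s_k$ be the poles of $G$, with multiplicity. The function $G(s)\prod_k(s-s_k)/(s+\bar s_k)$ is analytic and bounded in the left half-plane. Its modulus is at most $M$ on the imaginary axis, and hence in that half-plane. For $|s|\le R_0$ we have $|s+\bar s_k|/|s-s_k|\le3$. Thus $\Lambda(R_0)\le3N\log3\le4N$.

Let $\Omega=\max\{1,4\bar k/\tau_-\}$. At $s=\ii\omega$ with $|\omega|\ge\Omega$, equation \eqref{tf} gives $|G_i|\le\frac13\max_{j\in\mathcal N_i}|G_j|$ for every follower. So the largest of all $|G_j|$ is $|G_0|=1$. Since $\ell_j\ge\ell_i-1$ for $j\in\mathcal N_i$, induction on $k$ gives $|G_i|\le3^{-k}$ whenever $\ell_i\ge k$. Therefore $U(\ii\omega)\le-\ell$ for $|\omega|\ge\Omega$. For $|s|\le1$ and $\re s>0$, the Poisson inequality gives
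\[
U(s)\le-\frac\ell\pi\int_{|\omega|\ge\Omega}\frac{\re s}{|s-\ii\omega|^2}\,d\omega\le-\frac{\ell\re s}{2\pi\Omega}.
\]
Averaging over the circle $|s|=R$, we obtain
\[
-\log M=U(0)\le-\frac{\ell R}{2\pi^2\Omega}+\Lambda(R).
\]
This is \eqref{mean} with $c_1=1/(2\pi^2\Omega)$. \done

\emph{Theorem 4:} Let $A(\tau)$ be Hurwitz. On every topology the following hold.
\begin{itemize}
\item[(a)] $\log M(\tau)\ge c\,\ell^2\delta(\tau)^2/N$.
\item[(b)] For a common gain and $\tau=\tau_0\one$,
\[
\log M(\tau)\ge c\,\ell\min\Big\{\sqrt{\lambda_1},\ \frac1{\log(2N/\ell)}\Big\}.
\]
\end{itemize}

\emph{Proof:} (a) Let $R_0=\frac12\min\{\delta,\ \underline k/\bar k,\ 1/\tau_+\}$. Lemma 1 applies, and $R_0\ge c\delta$ because $\delta\le C$. For real $s$ with $0<|s|\le R_0$, every $k_{ij}(s)$ and every $s^2(\tau_is+1)$ is positive. By \eqref{tf}, each $G_i(s)$ is then a positive combination of its neighbors' values, with total weight less than one. Hence $|G(s)|\le1$.

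Thus $U\le0$ on both coordinate axes within the disc $|s|\le R_0$, and $U\le4N$ on its boundary. The map $\nu=(s/R_0)^2$ takes each quarter of the disc onto the upper or lower half of the unit disc. There, the harmonic measure of the semicircle is
\[
\frac2\pi\Big|\arg\frac{1+\nu}{1-\nu}\Big|\le\frac4\pi|\nu| .
\]
The maximum principle gives $\Lambda(R)\le6NR^2/R_0^2$. Choose $R=c_1\ell R_0^2/(12N)\le R_0$ in \eqref{mean}. Then $\log M\ge c_1^2\ell^2R_0^2/(24N)$.

(b) Let $h=H\one$. Equation \eqref{tf} becomes
\[
G(s)=\big[(z(s)I+H)^{-1}h\big]_i,\qquad z(s)=\frac{s^2(\tau_0s+1)}{k_p+k_vs+k_as^2}.
\]
Set $R_0=c_3\min\{\sqrt{\lambda_1},1/\log(2N/\ell)\}$, where $c_3$ is a small constant. Near the origin $|z(s)|\le C|s|^2$, and all eigenvalues of $H$ have modulus at least $\lambda_1$. So $G$ has no pole in $|s|<2R_0$, and Lemma 1 applies.

Near the origin, $z$ is the square of a univalent analytic function $g$ with $g(0)=0$. The point $s^\dagger=g^{-1}(-g(s))$ therefore satisfies
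\[
z(s^\dagger)=z(s),\qquad |s^\dagger+s|\le C_2|s|^2
\]
for a constant $C_2>0$. In particular $U(s)=U(s^\dagger)$. Put $\Delta=C_2R_0^2$. If $|s|\le R_0$ and $\re s\le-\Delta$, then $\re s^\dagger\ge0$, and so $U(s)\le0$. Within the disc, $U$ can thus be positive only in the thin strip $-\Delta<\re s<0$.

A circle of radius $2\Delta$ centered in this strip has at most one third of its length in the strip. The mean value inequality gives
\[
\Lambda(R)\le\tfrac13\Lambda(R+2\Delta)\qquad\text{whenever }R+2\Delta\le R_0 .
\]
Apply this $\lfloor1/(4C_2R_0)\rfloor$ times, starting at $R=R_0/2$. With $c_2=1/(8C_2)$, we obtain
\[
\Lambda(R_0/2)\le12N\ee^{-2c_2/R_0}.
\]
For small enough $c_3$, both $\ee^{-c_2/R_0}\le\ell/(2N)$ and $\ee^{-c_2/R_0}\le c_1R_0/24$ hold. Hence $\Lambda(R_0/2)\le c_1\ell R_0/4$, and \eqref{mean} gives $\log M\ge c_1\ell R_0/4$. \done

\subsection{The Trade-Off Between Resilience and String Stability}
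\emph{Theorem 5:} Consider any topology of range $r$, and let $0<\rho\le1$.
\begin{itemize}
\item[(a)] \emph{Link-dependent gains.} Let $\iota\in\{0,1\}$. For almost every $\tau\in\mathcal T$,
\[
\rho^*(\tau)\ge\rho\quad\Longrightarrow\quad M(\tau)\ge\exp(cN\rho^2).
\]
\item[(b)] \emph{Common gain, uncertain lags.} Let $\iota\in\{0,1\}$. For every $\tau_0\in[\tau_-,\tau_+]$,
\[
\rob\ge\rho\quad\Longrightarrow\quad M(\tau_0\one)\ge\exp(cN\sqrt\rho).
\]
\item[(c)] \emph{Common gain, identical lags.} Let $\iota=0$. For every $\tau_0\in[\tau_-,\tau_+]$,
\[
\rho^*(\tau_0\one)\ge\rho\quad\Longrightarrow\quad M(\tau_0\one)\ge\exp(cN\rho).
\]
\end{itemize}
Conversely, take $d=3$ and the gain \eqref{gain}. There is a constant $\rho_0>0$ such that the following hold for every $N$ and every $\rho\le\rho_0$.
\begin{itemize}
\item[(d)] Some weighted topology of range one has $\rob\ge\rho$ for both values of $\iota$, and $M(\tau)\le CN^3\exp(CN\sqrt\rho)$ for all $\tau\in\mathcal T$. It also converges at duty ratio $\rho$ with time-varying lags and the DETM with $\sigma^2\le\rho$.
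\item[(e)] Some weighted topology of range one has $\rho^*(\tau_0\one)\ge\rho$ for $\iota=0$, and $M(\tau_0\one)\le CN^3\exp(CN\rho)$, for all $\tau_0\in[\tau_-,\tau_+]$.
\end{itemize}

\emph{Proof:} A positive tolerance implies that $A$ is Hurwitz. Since $\ell\ge N/r$, Theorem 4(a) gives $\log M\ge cN\delta^2$. Together with \eqref{margin}, this proves (a).

Since $\log(2N/\ell)\le\log(2r)$ and $\lambda_1\le2d$, Theorem 4(b) gives $\log M(\tau_0\one)\ge cN\sqrt{\lambda_1}$. In case (b), Theorem 2 gives $\lambda_1\ge c\rho$. In case (c), Theorem 1(a) gives $\sqrt{\lambda_1}\ge c\rho$. Both claims follow.

For the converse we use the asymmetric bidirectional string of \cite{hao,tangerman}, with an asymmetry that depends on $\rho$. Let $1/(3N)\le\chi\le1/3$ and $\gamma=1+\chi$. Set $w_{i,i-1}=\gamma^2$ for all $i$, and $w_{i,i+1}=1$ for $i<N$. With $S=\diag(\gamma^{-i})$, the matrix $SHS^{-1}$ is symmetric and tridiagonal. Its off-diagonal entries are $-\gamma$. Its diagonal entries are $1+\gamma^2$, except for the last, which is $\gamma^2$. Gershgorin's theorem gives $\lambda_1\ge\chi^2$. Also $\|S\|\|S^{-1}\|\le\ee^{\chi N}$.

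Let the leader move as $p_0=\cos\omega t$ with $|\omega|\le\Omega$. This adds the bounded term $\gamma^2(k_pp_0+k_vv_0)$ to the input of vehicle $1$ only. By \eqref{iss} and \eqref{equiv}, applied in the scaled variables, the steady state satisfies $\|e\|\le C\|S\|\|S^{-1}\|\lambda_1^{-3/2}$. For $|\omega|\ge\Omega$, the proof of Lemma 1 gives $|G_i(\ii\omega)|\le1$. Therefore
\begin{equation}
M(\tau)\le C\chi^{-3}\ee^{\chi N}\le CN^3\ee^{\chi N}\qquad\text{for all }\tau\in\mathcal T. \label{upper}
\end{equation}
For (d), take $\chi=\max\{\sqrt{\rho/c_0},\,1/(3N)\}$ and apply Theorem 3. For (e), take $\chi=\max\{C\rho,\,1/(3N)\}$ and apply Theorem 1(b). In both cases $\chi\le1/3$ if $\rho_0$ is small enough. \done

\emph{Remark 2:} The sign condition in Assumption 2 cannot be dropped. The following example adapts the serial consensus of Hansson and Tegling \cite{serial}. Let $\mathcal L$ be the matrix $H$ of predecessor following with unit weights, and let $\beta=1/(2\tau_+)$. Suppose that each vehicle knows its lag, and take
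\[
H_p=\beta\mathcal L^2,\qquad H_v=(1+\beta)\mathcal L,\qquad H_a=T\mathcal L .
\]
This is a relative feedback of range two, with position gain $-\beta$ on the second predecessor. Its characteristic matrix is $(Ts^2+sI+\beta\mathcal L)(sI+\mathcal L)$. For $\iota=0$ the platoon is a cascade of three-dimensional systems from a compact Hurwitz family. As in the proof of Theorem 1(b), each is uniformly exponentially stable at some constant duty ratio, so $\rho^*\ge c$. On the other hand,
\[
G_i(s)=1-\sum_{j=1}^i\frac{s}{(s+1)^{i-j+1}}\Big(1-\prod_{k=1}^j\frac{\beta}{\tau_ks^2+s+\beta}\Big).
\]
Each fraction has modulus at most one on the imaginary axis, so $M\le2N+1$.

\section{Illustrative Examples}
We apply the results to the three topologies compared in \cite{han}, with unit weights and a fixed common gain. All statements are analytical.

\emph{Bidirectional topology.} Here $H$ is symmetric and $\lambda_1=4\sin^2(\pi/(4N+2))$. For illustration, take the values $K=[4.81,9.12,2.97]$, $\tau_0=0.5$\,s and $[\tau_-,\tau_+]=[0.34,0.82]$\,s from \cite{han}, where they were used for four followers. For identical vehicles with zero input, Theorem 1 gives
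\[
\rho^*=(1+o(1))\frac{\pi\kappa\sqrt{k_p}}{2N}\approx\frac{4.8}{N}.
\]
Since $\pi\kappa\approx4.39$\,s, one well-timed blackout of $4.5$\,s in each half-period of the slowest mode destabilizes every sufficiently long platoon. If each lag is uncertain, Theorem 2 lowers the tolerance to $O(N^{-2})$. With the gain \eqref{gain}, the robust tolerance is $\Theta(N^{-2})$.

\emph{Predecessor following.} Here $\lambda_1=1$ and $\ell=N$. For identical lags and a stabilizing gain, Theorem 4(b) recovers the exponential amplification of \cite{seiler}.

\emph{Two predecessors and a single follower.} Let $\mathcal N_i=\{i-2,i-1,i+1\}\cap\{0,\dots,N\}$. Gershgorin's theorem, applied to $SHS^{-1}$ with $S=\diag((2/3)^i)$, gives
\[
\lambda_1\ge3-\tfrac23-\tfrac49-\tfrac32=\tfrac7{18}.
\]
Hence $M(\tau_0\one)\ge\ee^{cN}$ whenever the platoon is stable. This matrix is not tridiagonal, so the product formula of \cite{herman1} does not apply.

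Finally, Table I lists the best trade-offs over all admissible weighted topologies of range $r$, with $d=3$ and the gain \eqref{gain}. In the right column, $M$ is the worst case over $\mathcal T$. The last row follows from Theorem 5(b),(c), and from \eqref{upper} with $\chi=(\log N)/(2N)$.

\begin{table}[h]
\caption{Optimal trade-offs for a common gain}
\centering
\begin{tabular}{lcc}
\toprule
 & Identical lags, zero input & Uncertain lags\\
\midrule
Least $\log M$ at tolerance $\rho\le\rho_0$, up to $O(\log 2N)$ & $\Theta(N\rho)$ & $\Theta(N\sqrt\rho)$\\
Largest tolerance with $M\le N^4$, for large $N$ & $\Theta\big((\log N)/N\big)$ & $\Theta\big((\log N)^2/N^2\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For constant-spacing platoons of bounded range with static relative feedback satisfying Assumption 2, a DoS tolerance independent of the size forces exponential string instability, for almost all lags. For a common gain, the order of the optimal exponent has been determined up to an additive logarithmic term. With zero input under attack, uncertainty in the individual lags raises it from $N\rho$ to $N\sqrt\rho$, and dynamic event triggering adds no further loss in order. A design that avoids the trade-off must leave this class, for example through long-range links, a different spacing policy, gains retuned with $N$, or negative position gains as in Remark 2. Three questions remain open: the exact exponent for link-dependent gains, the robust tolerance when the offset $D$ is fixed in advance, and the corresponding limits for dynamic or nonlinear controllers.

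\end{document}
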